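\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cl}{\underline{c}}
\newcommand{\cu}{\overline{c}}
\newcommand{\vb}{\overline{v}}
\DeclareMathOperator{\dist}{dist}

\title{A Short Proof for Artificial Bugs in Crowdsearch}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Gersbach, Pitsuwan and Blieske determined the optimal search threshold in a bug bounty program whose designer may plant artificial bugs. We give a shorter, self-contained proof under their assumptions: symmetric equilibrium, and independent search costs whose distribution $F$ and density $f$ have a non-decreasing ratio $F/f$. One random ticket per agent decides both who finds a bug and who is paid for it. Every prize scheme then acts as a posted wage, and one artificial bug reproduces that wage at an explicit prize. The argument also gives their criterion for when an artificial bug helps, together with the degenerate cases it must exclude. For costs bounded below by a positive constant, it solves the large-crowd limit as well.
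\end{abstract}

\section{Introduction}

Why is one planted bug all that the designer of a bug bounty program needs, and how much search should it induce? \citet{gpb}, henceforth GPB, study these questions in a model in which agents compare a private search cost with their expected prize. Their main theorem says that the best cost threshold is the smaller of two numbers: the unconstrained optimum, and the highest threshold that the budget supports. One artificial bug is enough to attain it, and a companion theorem says when that bug is needed.

The model comes from \citet{gmp}, who treat a single object. Contests in which agents decide only whether to enter were studied by \citet{gk} and \citet{sl}. For other economic models of bug bounty programs, see \citet{ght} and \citet{zh}.

In this paper, we simplify the proof of the main theorem. The only earlier proof we know is GPB's, and it rests on four lemmas: an equilibrium characterization with three cases, a procedure for merging artificial bugs, the evaluation of a nested binomial sum (with details referred to \citealp{gmp}), and a continuity argument for the set of achievable thresholds. We use one lemma. It lets a single uniform ticket decide both discovery and tie-breaking, so that the winning probability is an integral whose monotonicity is visible. We also define the threshold to be the searcher's expected prize, even when this lies outside the support of costs. The equilibrium then has only one case, and the designer's expenditure needs no computation. Finally, we write down the prize on one artificial bug that reproduces any achievable threshold. This replaces both the merging procedure and the continuity argument.

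Several ingredients are not ours. The reduced objective and its derivative are GPB's, as is the observation that a bug found with certainty makes the best use of the budget. Optimizing over the threshold appears already in \citet{gmp}, and \citet[Section~3.2]{gk} fix the participation level in order to obtain a linear problem in the prizes. Breaking ties by uniform draws is a standard device, and it corresponds to the formula $\mathbb{E}[1/(1+X)]=\int_0^1\mathbb{E}[t^X]\,dt$ of \citet{cs}. Reading the problem as one of wage setting follows \citet{br}. No result from these papers is assumed in our proofs.

The proof covers all parameter values, and it shows that two of GPB's statements need small repairs. The optimal threshold must be truncated at zero if the unconstrained optimum is negative. Also, an artificial bug cannot help if some organic bug is certain to exist and to be found, or if the budget attracts nobody. As a supplement, we apply the method to large crowds with a positive lowest cost. There we prove GPB's two results that compare the limit with finite crowds under extra conditions. We exclude a knife-edge case in which both can fail, and for one of them we require positive participation.

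Section~\ref{sec:model} recalls the model, and Section~\ref{sec:private} presents the main theorem and its companion. Section~\ref{sec:public} treats large crowds, Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} closes. The whole proof of the main theorem is in Appendix~\ref{app:private}, which does not depend on Sections~\ref{sec:public} and~\ref{sec:examples}.

\section{The Model}\label{sec:model}

The setting is that of GPB. Organic bug $l\in\{1,\dots,L\}$ exists with probability $\mu^l\in(0,1]$, and its discovery is worth $w^l\ge0$ to the designer. If it exists, each searcher finds it with probability $q^l\in(0,1]$, independently of the others. The designer may add finitely many artificial bugs. These exist with probability one, are worth nothing, and have a discovery probability in $[0,1]$ of the designer's choice. The index $l$ runs over organic bugs and $j$ over all bugs. We call bug $j$ \emph{sure} if $\mu^j=q^j=1$.

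A \emph{scheme} $s$ specifies the artificial bugs and a prize $v^j\ge0$ for every bug, with $\sum_jv^j\le\vb$ for a given budget $\vb>0$. The prize for a discovered bug goes to one of its finders, chosen uniformly. The designer maximizes the expected value of the bugs found minus the expected prizes paid.

After seeing the scheme, $n\ge1$ risk-neutral agents decide whether to search. Their private costs are independent draws from a distribution $F$ with full support on $[\cl,\cu]$, where $-\infty\le\cl<\cu\le\infty$ and $\cu>0$. The distribution has a finite density $f$, and $F/f$ is non-decreasing.\footnote{Hence $f>0$ on $(\cl,\cu)$. At an interior zero, $F/f$ would be infinite. It would then stay infinite, and $f$ would vanish from that point on, contrary to full support.} We regard $F$ as a function on all of $\mathbb{R}$. Like GPB, we consider symmetric equilibria.

\section{Private Program}\label{sec:private}

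In a private program, $n$ is fixed. We first describe the agents' response to a scheme, then solve the designer's problem, and lastly ask when the solution requires an artificial bug.

\subsection{Equilibrium Characterization}

An agent with \emph{threshold} $c\in\mathbb{R}$ searches when his or her cost is at most $c$. We allow $c$ to lie outside the support, so that nobody searches if $c\le\cl$ and everybody does if $c\ge\cu$.

Thresholds will be fixed points of continuous non-increasing functions $g:\mathbb{R}\to[0,\infty)$. For such a function, $g(c)-c$ is strictly decreasing, non-negative at $0$ and non-positive at $g(0)$. So $g$ has exactly one fixed point $z$, this point is non-negative, and
\begin{equation}\label{eq:sign}
g(c)-c\ \text{ has the same sign as }\ z-c.
\end{equation}

Let $\Phi(c;q)$ be a searcher's probability of winning the prize for an existing bug with discovery probability $q$, when all rivals use threshold $c$. The searcher's expected prize is
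\[
\Psi(c;s)\equiv\sum_jv^j\mu^j\Phi(c;q^j).
\]

\begin{lemma}\label{lem:ticket}
We have
\begin{equation}\label{eq:ticket}
\Phi(c;q)=\int_0^q\bigl(1-tF(c)\bigr)^{n-1}\,dt.
\end{equation}
In particular, $\Phi$ is continuous, non-increasing in $c$ and strictly increasing in $q$. Each scheme $s$ has a unique symmetric equilibrium, up to null sets of costs, and it is given by the threshold that solves $c=\Psi(c;s)$.
\end{lemma}

We say that $s$ \emph{induces} this threshold. The equation $c=\Psi(c;s)$ says that, in expectation, the scheme pays the wage $c$ to anyone who searches.

\subsection{Optimal Prizes and Number of Artificial Bugs}

Let $c_a$ be the fixed point of $\vb\,\Phi(\cdot\,;1)$. On $(\cl,\cu)$, define as in GPB
\[
\Omega(c)\equiv\sum_lw^l\mu^lq^l\bigl(1-q^lF(c)\bigr)^{n-1}-\frac{F(c)}{f(c)}.
\]
Since $\Omega$ is non-increasing, there is a unique finite $\tilde c\in[\cl,\cu]$ such that $\Omega(c)-c$ is positive on $(\cl,\tilde c)$ and negative on $(\tilde c,\cu)$. If $\Omega$ has a fixed point, as GPB presuppose, then $\tilde c$ is that point.

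\begin{theorem}[GPB, Theorem 1 and Lemma 2]\label{thm:main}
The optimal threshold is
\[
c^*=\min\bigl\{\max\{\tilde c,0\},\,c_a\bigr\}.
\]
It is unique once thresholds at or below $\cl$ are identified with each other. Every scheme with $\Psi(c^*;s)=c^*$ is optimal. One such scheme offers the prize $c^*/\Phi(c^*;1)$ for a single sure artificial bug and no other prize.
\end{theorem}

For $\tilde c\ge0$, which always holds if $\cl\ge0$, this is GPB's formula $\min\{\tilde c,c_a\}$. For $\tilde c<0$, their formula gives a negative threshold, which no scheme induces.

\subsection{Usefulness of Artificial Bugs}

Artificial bugs are \emph{beneficial} if allowing them strictly raises the designer's optimal payoff. Let $c_0$ be the fixed point of $\vb\max_l\mu^l\Phi(\cdot\,;q^l)$. By \eqref{eq:sign}, it is the largest of the fixed points of the functions $\vb\mu^l\Phi(\cdot\,;q^l)$, which is how GPB define it.

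\begin{theorem}[GPB, Theorem 2]\label{thm:useful}
Suppose that $\vb>\cl$ and that no organic bug is sure. Then artificial bugs are beneficial if and only if $\tilde c>\max\{c_0,\cl\}$. If either supposition fails, they are not beneficial.
\end{theorem}

GPB record every threshold below $\cl$ as $\cl$. In that convention, the inequality is their condition $\tilde c>c_0$.

\section{Public Program}\label{sec:public}

We now let $n\to\infty$ and mark the objects of Section~\ref{sec:private} with a subscript $n$. Following GPB, we assume $\cl>0$ in this section.

\subsection{Asymptotic Behavior}

When the expected number of searchers is $\kappa$, the counterpart of \eqref{eq:ticket} is $\phi(\kappa;q)\equiv\int_0^qe^{-t\kappa}\,dt$. Consider the following four functions of $\kappa\ge0$:
\begin{equation}\label{eq:four}
\begin{gathered}
\psi(\kappa;s)\equiv\sum_jv^j\mu^j\phi(\kappa;q^j),\qquad \vb\,\phi(\kappa;1),\\
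\vb\max_l\mu^l\phi(\kappa;q^l),\qquad \omega(\kappa)\equiv\sum_lw^l\mu^lq^le^{-q^l\kappa}.
\end{gathered}
\end{equation}
Each either vanishes identically or decreases strictly and continuously to zero. Its \emph{crossing point} is the value of $\kappa$ at which it equals $\cl$, or $0$ if there is none. Denote the four crossing points by $\kappa(s)$, $\kappa_a$, $\kappa_0$ and $\tilde\kappa$, in this order. Let $c_n(s)$ be the threshold induced by $s$.

\begin{lemma}\label{lem:limit}
Let $\cl>0$ and fix a scheme $s$. Then $nF(c_n(s))$, $nF(c_{a,n})$, $nF(c_{0,n})$ and $nF(\tilde c_n)$ converge to $\kappa(s)$, $\kappa_a$, $\kappa_0$ and $\tilde\kappa$, respectively. The designer's payoff from $s$ converges to $W_\infty(\kappa(s))$, where
\[
W_\infty(\kappa)\equiv\sum_lw^l\mu^l\bigl(1-e^{-q^l\kappa}\bigr)-\cl\,\kappa.
\]
\end{lemma}

For the convergence of participation, GPB refer to a Taylor expansion in \citet{gmp}. We need only compare signs at a fixed level of participation.

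\subsection{Optimal Prizes}

The designer of the public program maximizes $W_\infty(\kappa(s))$ over all schemes.

\begin{theorem}[GPB, Theorem 3 and first part of Theorem 5]\label{thm:public}
Let $\cl>0$. The optimal participation is $\kappa^*=\min\{\tilde\kappa,\kappa_a\}$, and one artificial bug suffices to attain it. If $\kappa^*>0$, the optimal schemes are those with $\psi(\kappa^*;s)=\cl$. Artificial bugs are beneficial if and only if $\tilde\kappa>\kappa_0$, $\vb>\cl$, and no organic bug is sure.
\end{theorem}

\subsection{Verification}

Schemes with one artificial bug, whose prize is $v_a$ and whose discovery probability is $q_a$, form a compact set $X$ of vectors $(v^1,\dots,v^L,v_a,q_a)$. Let $M_n\subseteq X$ and $M_\infty\subseteq X$ be the sets of optimal schemes in the private and public programs. In particular, both sets respect the budget.

\begin{theorem}\label{thm:verify}
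Let $\cl>0$ and $\tilde\kappa\ne\kappa_0$.
\begin{enumerate}
\item[(i)] For all large $n$, artificial bugs are beneficial in the private program if and only if they are beneficial in the public program.
\item[(ii)] If $\kappa^*>0$, the Hausdorff distance between $M_n$ and $M_\infty$ tends to zero.
\end{enumerate}
\end{theorem}

This is narrower than GPB's Theorem 4 and the second part of their Theorem 5. Section~\ref{sec:knife} shows that both conclusions can fail when $\tilde\kappa=\kappa_0$. We do not address (ii) when $\kappa^*=0$, in which case nobody searches in the limit.

\section{Numerical Examples}\label{sec:examples}

\subsection{Private Program}

GPB's example has uniform costs on $[0,1]$, $n=2$, $\vb=\frac12$, and one organic bug with $\mu=q=\frac12$ and $w=2$. Formula \eqref{eq:ticket} gives $\Phi(c;1)=1-c/2$, and one finds $c_0=\frac4{33}<\tilde c=\frac29<c_a=\frac25$. By Theorem~\ref{thm:main}, it is optimal to offer $\frac14$ for one sure artificial bug.

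Two examples with $n=L=1$ show that the repairs are needed. For uniform costs on $[-1,1]$ and $w\mu q=\frac12$, we get $\tilde c=-\frac14$, so the truncation at zero binds. For uniform costs on $[0,1]$, $w=\mu=q=1$ and $\vb=\frac14$, we get $\tilde c=\frac12>c_0=c_a=\frac14$. Here $\tilde c>c_0$, yet an artificial bug adds nothing.

\subsection{Public Program}\label{sec:knife}

Let $F(c)=(c-1)^2$ on $[1,2]$ and $\vb=2e/(e-1)$, and take one organic bug with $\mu=\frac12$, $q=1$ and $w=2e$. Then $\tilde\kappa=\kappa_0=1$, so artificial bugs are not beneficial in the public program.

Put $\varepsilon=n^{-1/2}$ and $b_n=1+\varepsilon-\varepsilon^2$, so that $nF(b_n)=(1-\varepsilon)^2$. Both $(1-F(b_n))^{n-1}$ and $(1-F(b_n))^n$ equal $e^{-1}(1+2\varepsilon)+O(\varepsilon^2)$. Integrating \eqref{eq:ticket} gives $\Phi_n(b_n;1)=[1-(1-F(b_n))^n]/(1-\varepsilon)^2$. Therefore
\[
\Omega_n(b_n)-b_n=\frac{\varepsilon}{2}+O(\varepsilon^2),\qquad
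\vb\mu\,\Phi_n(b_n;1)-b_n=\frac{e-3}{e-1}\,\varepsilon+O(\varepsilon^2).
\]
For large $n$ we thus have $\max\{c_{0,n},1\}<b_n\le\tilde c_n$, and artificial bugs are beneficial by Theorem~\ref{thm:useful}.

Moreover, $(\vb,0,0)\in M_\infty$. For large $n$, every scheme in $M_n$ induces $c_n^*>c_{0,n}$, which requires
\[
q_a\ge\Phi_n(c_n^*;q_a)>\tfrac12\Phi_n(c_n^*;1).
\]
Since $nF(c_n^*)\to1$, the right-hand side tends to $\frac12(1-e^{-1})>0$. So $M_n$ does not converge to $M_\infty$.

\section{Conclusion}\label{sec:conclusion}

A prize scheme matters only through the expected wage it pays a searcher, and one sure bug can pay every wage that the budget supports. The designer picks the supported wage nearest to the unconstrained optimum. Under the model's assumptions, this is GPB's main theorem.

\appendix
\section{Proofs}

\subsection{Private Program}\label{app:private}

\begin{proof}[Proof of Lemma~\ref{lem:ticket}]
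After the search decisions, give each agent an independent uniform ticket in $[0,1]$. Let a searcher find the bug if the ticket is below $q$, and pay the finder with the lowest ticket. This reproduces the model: searchers succeed independently with probability $q$, and given the set of finders, each is equally likely to hold the lowest ticket. A searcher with ticket $t<q$ wins exactly when no rival both searches and holds a lower ticket. This has probability $(1-tF(c))^{n-1}$, which proves \eqref{eq:ticket}.

In a symmetric equilibrium, a searcher's expected prize $c$ does not depend on his or her own cost. So agents use the threshold $c$, and $c=\Psi(c;s)$. Conversely, a solution of this equation is a best response to itself. There is exactly one solution, as $\Psi(\cdot\,;s)$ is continuous, non-increasing and non-negative.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If a scheme $s$ induces $c$, then
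\[
0\le c=\sum_jv^j\mu^j\Phi(c;q^j)\le\vb\,\Phi(c;1),
\]
so $c\in[0,c_a]$ by \eqref{eq:sign}. Conversely, for $c\in[0,c_a]$ the prize $c/\Phi(c;1)$ is within the budget by \eqref{eq:sign}, and offering it for one sure artificial bug induces $c$.

Under any scheme that induces $c$, each agent searches with probability $F(c)$ and then receives $c$ in expectation. The designer's payoff is therefore
\[
W(c)=\sum_lw^l\mu^l\Bigl[1-\bigl(1-q^lF(c)\bigr)^n\Bigr]-nF(c)\,c.
\]
This polynomial in $c$ and $F(c)$ is locally absolutely continuous. It vanishes for $c\le\cl$, has slope $-n$ for $c>\cu$, and satisfies
\[
W'(c)=nf(c)\bigl(\Omega(c)-c\bigr)
\]
almost everywhere in between. So $W$ is constant up to $\cl$, strictly increasing from $\cl$ to $\tilde c$, and strictly decreasing afterwards. Its maximizer on $[0,c_a]$ is the point nearest to $\tilde c$, uniquely so up to the constant part. That point is $c^*$, and the schemes that induce it are those with $\Psi(c^*;s)=c^*$.
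\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:useful}]
Without artificial bugs, the values of $\Psi(c;s)$ at a fixed $c$ fill the interval from $0$ to $\vb\max_l\mu^l\Phi(c;q^l)$. By \eqref{eq:sign}, the thresholds that can be induced then form $[0,c_0]$, and $c_0\le c_a$. Given the shape of $W$, enlarging this interval to $[0,c_a]$ raises the maximum exactly when $(c_0,c_a)$ meets $(\cl,\tilde c)$, that is, when
\[
\min\{\tilde c,c_a\}>\max\{c_0,\cl\}.
\]
By \eqref{eq:sign}, $c_a>c_0$ means $\Phi(c_0;1)>\max_l\mu^l\Phi(c_0;q^l)$, which holds exactly when no organic bug is sure. Since $\Phi(c;1)\le1$, with equality for $c\le\cl$, we have $c_a>\cl$ exactly when $\vb>\cl$.
\end{proof}

\subsection{Public Program}

\begin{proof}[Proof of Lemma~\ref{lem:limit}]
Let $\delta$ be the limit of $F/f$ as $c\downarrow\cl$. Integrating $\delta f\le F$ gives $\delta F(c)\le(c-\cl)F(c)$ for all $c\in(\cl,\cu)$, so $\delta=0$.

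Fix $\kappa>0$, and for $n>\kappa$ define $b_n\in(\cl,\cu)$ by $nF(b_n)=\kappa$. Then $b_n\to\cl$, and $(1-tF(b_n))^{n-1}\to e^{-t\kappa}$ uniformly in $t\in[0,1]$. Let $z_n$ be any of the four thresholds and $g_n$ the function that defines it, so that $g_n=\Omega_n$ in the case of $\tilde c_n$. Let $g$ be the matching function in \eqref{eq:four} and $z$ its crossing point. Then
\[
g_n(b_n)-b_n\longrightarrow g(\kappa)-\cl.
\]
If $\kappa<z$, the limit is positive, so eventually $z_n\ge b_n$ and $nF(z_n)\ge\kappa$. If $\kappa>z$, it is negative, so eventually $nF(z_n)\le\kappa$. As $\kappa$ was arbitrary, $nF(z_n)\to z$.

In particular $F(z_n)\to0$, so $\max\{z_n,\cl\}\to\cl$ and $nF(z_n)z_n=nF(z_n)\max\{z_n,\cl\}\to\cl z$. Also $(1-qF(z_n))^n\to e^{-qz}$. Taking $z_n=c_n(s)$ gives the limit of the payoff.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:public}]
Since $\psi(\cdot\,;s)\le\vb\,\phi(\cdot\,;1)$, we have $\kappa(s)\le\kappa_a$. Each $\kappa\in(0,\kappa_a]$ is attained by the prize $\cl/\phi(\kappa;1)\le\vb$ on one sure artificial bug, and $\kappa=0$ by offering no prizes. In the same way, organic bugs alone attain exactly $[0,\kappa_0]$. As $W_\infty'=\omega-\cl$, the payoff increases strictly up to $\tilde\kappa$ and decreases strictly afterwards. This gives $\kappa^*$ and the optimal schemes. It also shows that artificial bugs are beneficial exactly when $\min\{\tilde\kappa,\kappa_a\}>\kappa_0$. Finally, $\kappa_a>\kappa_0$ holds exactly when $\kappa_a>0$ and $\phi(\kappa_a;1)>\max_l\mu^l\phi(\kappa_a;q^l)$, that is, when $\vb>\cl$ and no organic bug is sure.
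\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:verify}]
(i) Since $\tilde c_n\in[\cl,\cu]$, the inequality $\tilde c_n>\max\{c_{0,n},\cl\}$ is equivalent to $nF(\tilde c_n)-nF(c_{0,n})>0$. This difference tends to $\tilde\kappa-\kappa_0\ne0$. So the criteria of Theorems~\ref{thm:useful} and~\ref{thm:public} agree for large $n$.

(ii) By Lemma~\ref{lem:limit}, $nF(c_n^*)\to\kappa^*>0$. Hence $c_n^*$ eventually exceeds $\cl$ and tends to $\cl$, and
\[
A_n(s)\equiv\Psi_n(c_n^*;s)/c_n^*\ \longrightarrow\ A(s)\equiv\psi(\kappa^*;s)/\cl
\]
uniformly on $X$, with $A$ continuous. The non-empty sets to be compared are $M_\infty=\{A=1\}$ and, for large $n$, $M_n=\{A_n=1\}$. Every accumulation point of a sequence $s_n\in M_n$ lies in $M_\infty$. By compactness, $\sup_{s\in M_n}\dist(s,M_\infty)\to0$.

Conversely, fix $s\in M_\infty$. We claim that there are schemes $s'\in X$ arbitrarily close to $s$ with $A_n(s')\ge1$ for all large $n$. If $s$ is not a local maximizer of $A$ on $X$, choose $s'$ with $A(s')>1$. Suppose that it is one. As $A$ is linear in the prizes, $s$ then spends the entire budget on bugs with the largest value of $\mu^j\phi(\kappa^*;q^j)$. This value is $\phi(\kappa^*;1)$, for the following reasons.
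\begin{itemize}
\item If $v_a>0$, then $q_a=1$, since otherwise raising $q_a$ would raise $A$.
\item If $v_a=0$, then $\cl=\vb\max_l\mu^l\phi(\kappa^*;q^l)$, so $\kappa^*=\kappa_0\ne\tilde\kappa$. Thus $\kappa^*=\kappa_a$, and $\cl=\vb\,\phi(\kappa^*;1)$ as well.
\end{itemize}
So the entire budget is spent on sure bugs. Then $A_n(s)=\vb\,\Phi_n(c_n^*;1)/c_n^*\ge1$ because $c_n^*\le c_{a,n}$, and $s'=s$ proves the claim.

Dividing the prizes of $s'$ by $A_n(s')$ gives an element of $M_n$. Therefore
\[
\limsup_{n\to\infty}\dist(s,M_n)\le\|s-s'\|_2+\vb\,\bigl(A(s')-1\bigr),
\]
and the right-hand side can be made arbitrarily small. The functions $\dist(\cdot,M_n)$ are $1$-Lipschitz, so their convergence to zero is uniform on the compact set $M_\infty$.
\end{proof}

\end{document}
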